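\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[The number of KKT branches for GSIPs]{The number of KKT branches for
generalized semi-infinite programs with many robust constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Nie and Zhong solve polynomial generalized semi-infinite programs with
polyhedral parameter sets by splitting them into Karush-Kuhn-Tucker (KKT)
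branches. Their number of branches is exponential in the number $s$ of robust
constraints. We study how few branches can cover the feasible set. With $n$
decision variables, and with all dimensions and degrees fixed, the worst case is
$\Theta(s^n)$. Branch-and-bound over the same disjunctions cannot lower this
order. For cutting any fixed polytopal gem in $\re^p$, $p\ge2$, around $s$
spherical flaws, the worst case is $\Theta(s^p)$. For $p=3$, with bounded data
and with the gem size and the flaw radii bounded below, the order is governed by
the vertices that lie on exactly four facets. It is $1$, $s$ or $s^{3/2}$, or
lies between $s^2$ and $s^3$, and all five of these orders occur. In this
bounded setting, one more multiplier expression per such vertex makes the number
of branches independent of $s$.
\end{abstract}

\maketitle

\section{Introduction}\label{sc:intro}

A generalized semi-infinite program (GSIP) with $s$ robust constraints is the
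problem
\begin{equation}\label{eq:gsip}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & g_i(x,u)\ge 0\quad \forall u\in U(x),\quad i=1,\ldots,s,
\end{array}\right.
\end{equation}
where $X\subseteq\re^n$. We consider the case that
\[
U(x)=\{u\in\re^p\mid Au\ge b(x)\}
\]
for a constant matrix $A$ with rows $a_1^T,\ldots,a_m^T$, and that $f,g_i,b$ are
polynomial. Let $\mc F$ be the feasible set of \eqref{eq:gsip} and $f^*$ its
optimal value. We assume throughout that $U(x)$ is nonempty and bounded for
every $x\in X$. A typical instance is gemstone cutting, where $U(x)$ is a scaled
and translated gem and each $g_i$ describes one flaw of the stone.

Lagrange multiplier expressions were introduced in \cite{Nie19} and applied to
polynomial GSIPs in \cite{HN}. Partial Lagrange multiplier expressions (PLMEs),
which use only one basis of the constraints at a time, were introduced for
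bilevel optimization in \cite{NYZ}. Hu, Nie and Zhong \cite{HNZ} used PLMEs to
solve \eqref{eq:gsip} globally as a disjunctive program. They observe that the
number of branches grows exponentially with $s$ \cite[Section~5]{HNZ}, and they
single out reducing the number of branches as a problem for future work
\cite[Section~6]{HNZ}. This paper shows how far the dependence on $s$ can be
reduced.

\subsection{The Disjunctive KKT Method}
Let $\mc P$ be the family of $p$-element sets $J$ of row indices for which $A_J$
is invertible. For $J\in\mc P$, let $D_{i,J}$ be the set of $x\in X$ such that
some minimizer $u$ of $g_i(x,\cdot)$ on $U(x)$ satisfies
\begin{equation}\label{eq:plme}
0\le [A_Ju-b_J(x)]\perp A_J^{-T}\nabla_u g_i(x,u)\ge 0 .
\end{equation}
The vector on the right is the PLME. By the KKT conditions and
Carath\'eodory's theorem, the sets $D_{i,J}$ $(J\in\mc P)$ cover $X$ for each
$i$; see \cite[Theorem~3.4]{HNZ}. A \emph{branch} is a tuple
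$\mathbf J=(J_1,\ldots,J_s)\in\mc P^s$, and its \emph{region} is
\[
D_{\mathbf J}=D_{1,J_1}\cap\cdots\cap D_{s,J_s}.
\]
Algorithm~5.2 of \cite{HNZ} minimizes $f$ over $\mc F\cap D_{\mathbf J}$ for all
$|\mc P|^s$ branches. It treats points with $U(x)=\emptyset$ by one further
problem, which does not affect our counts. To the best of our knowledge, no
better bound in $s$ and no lower bound has been published.

\subsection{Exact Lists and Certificates}
A list of branches is \emph{exact} if their regions cover $\mc F$. Taking
$f=\|x-\hat x\|^2$, one sees that these are precisely the lists that lose no
optimizer for any objective.

A solver may also exploit the objective and leave constraints out. A
\emph{node} consists of a subset $I\subseteq\{1,\ldots,s\}$ and a choice of
$J_i\in\mc P$ for each $i\in I$. Its region is
$X\cap\bigcap_{i\in I}D_{i,J_i}$. Its value is the infimum of $f$ over the points
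of the region that satisfy the robust constraints in $I$. A \emph{certificate}
is a family of nodes whose regions cover $X$ and whose values are all at least
$f^*$. The leaves of a completed branch-and-bound tree over the disjunctions
$X=\bigcup_J D_{i,J}$ form a certificate, whatever branching rule is used.

We prove the following results. All constants are independent of $s$.
\begin{itemize}
\item For fixed $n,p,m$ and degree, $O(s^n)$ branches form both an exact list
and a certificate. Both can require $\Omega(s^n)$ members, already when
$U(x)=[0,1]$ and each $g_i$ is a cubic that is strongly convex in $u$
(Theorem~\ref{thm:general}).

\item For every polytopal gem in $\re^p$, $p\ge 2$, with $s$ spherical flaws,
the shortest exact list has worst-case length $\Theta(s^p)$. Here $n=p+1$, so
one power of $s$ is saved (Theorem~\ref{thm:balls}).

\item Let $p=3$, let the data be bounded, and let the gem size and the flaw
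radii be bounded below. We characterize the gems for which this length has order
$1$, $s$ and $s^{3/2}$. For every other gem the order lies between $s^2$ and
$s^3$, and we give sufficient conditions for each end (Theorem~\ref{thm:3d}).
For the diamond of \cite{HNZ}, the $64^s$ branches reduce to $\Theta(s^2)$. They
reduce to $O(1)$ if five more multiplier expressions are allowed.
\end{itemize}
The lower bounds for gems concern exact lists, not certificates. We count
branches only, and do not estimate the cost of solving one.

Several ideas in the proofs come from other areas. The upper bound $O(s^n)$ is a
direct application of sign counting \cite{PR,Warren}, and the matching example
uses a parity obstruction in the manner of Jeroslow \cite{Jer}.
Lemma~\ref{lem:points} is a variant of the linear-size approximate Voronoi
diagram \cite{AM}. The exponent $3/2$ is the one found by Paterson and Yao
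\cite{PY} for partitioning space around axis-parallel lines. Crossing families
of closely spaced obstacles were used for lower bounds in \cite{ACDG,Cha}.

Section~\ref{sc:pre} fixes notation. Section~\ref{sc:general} treats general
GSIPs. Section~\ref{sc:part} proves the partition theorem behind the upper
bounds for gems. Sections~\ref{sc:balls} and~\ref{sc:3d} treat gemstone cutting,
Section~\ref{sc:app} computes the order for specific gems, and
Section~\ref{sc:con} lists what remains open.

\section{Preliminaries}\label{sc:pre}

We write $[m]=\{1,\ldots,m\}$, and $e_k$ is the $k$th unit vector. Norms are
Euclidean. A map \emph{varies by at most $\epsilon$} on a set if the image of
the set has diameter at most $\epsilon$. A real function \emph{changes sign} on
a set if it takes both a positive and a negative value there.

\subsection{Sign Conditions}
We use the following bound \cite{PR,Warren}. For fixed $n$ and $d$, any $k\ge1$
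real polynomials of degree at most $d$ on $\re^n$ realize $O(k^n)$ sign vectors
in $\{-,0,+\}^k$.

\subsection{Directions}
Put $\sigma(a)=a/\|a\|$ for $a\ne0$, and $\sigma(0)=0$. For $a\neq0$ we have
$\|a\|(\sigma(a)-\sigma(a'))=a-a'+(\|a'\|-\|a\|)\sigma(a')$, so
\begin{equation}\label{eq:dir}
\|\sigma(a)-\sigma(a')\|\le 2\|a-a'\|/\|a\| .
\end{equation}
Suppose $T$ is linear, $\|T\|\le C$, $\|Ta\|\ge\|a\|/C$ and
$\|Ta'\|\ge\|a'\|/C$. Applying \eqref{eq:dir} to $T\sigma(a)$ and $T\sigma(a')$
gives
\begin{equation}\label{eq:dirT}
\|\sigma(Ta)-\sigma(Ta')\|\le 2C^2\|\sigma(a)-\sigma(a')\| .
\end{equation}

\begin{lemma}\label{lem:sign}
Let $h:S\to\re^2$. If $\sigma\circ h$ varies by at most $1/2$ on $S$, then one
of the two coordinates of $h$ does not change sign on $S$.
\end{lemma}
\begin{proof}
This is clear if $h=0$. If $h(x)\neq0$, some coordinate of $\sigma(h(x))$ has
absolute value at least $1/\sqrt2>1/2$. That coordinate keeps its sign on $S$.
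\end{proof}

\section{The Number of Branches for General GSIPs}\label{sc:general}

\begin{theorem}\label{thm:general}
\textup{(i)} Suppose $b$ and all $g_i$ have degree at most $d$. Then $X$ is
covered by the regions of at most $Cs^n$ branches, where $C$ depends only on
$n,p,m,d$. These branches form an exact list and a certificate.

\textup{(ii)} For all $n,N\ge1$ there is a feasible problem \eqref{eq:gsip} with
$s=3nN$ for which every exact list and every certificate has at least $N^n$
members. In it, $X$ is a box, $f$ is linear, $U(x)=[0,1]$, and each $g_i$ is a
cubic that is strongly convex in $u$.
\end{theorem}
\begin{proof}
(i) For $x\in X$, membership in $D_{i,J}$ is a first-order formula in $x$ and in
the coefficients of $A,b,g_i$. Its form depends only on $n,p,m,d$ and $J$. By
the Tarski-Seidenberg theorem, it is decided by the signs of a bounded number of
polynomials in $x$ of bounded degree. Over all $i$ and $J$ this gives $O(s)$
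polynomials, hence $O(s^n)$ sign vectors. Points of $X$ with the same sign
vector lie in the same sets $D_{i,J}$. So one branch per sign vector covers $X$.

(ii) Let $X=[0,2N]^n$ and $f=x_1+\cdots+x_n$. Put $\ell_0=f-\frac14$ and
$\ell_k=x_k$ for $k\in[n]$. The constraints are indexed by pairs $(k,j)$, with
$0\le j\le 2N-1$ for $k\in[n]$ and $-1\le j\le nN-2$ for $k=0$. They are
\[
g_{k,j}(x,u)=(1-u)\,\tau(\tau-1)+\frac u2+\frac{u^2}4,\qquad \tau=\ell_k(x)-j .
\]
The robust constraint $(k,j)$ holds if and only if $\ell_k(x)\notin(j,j+1)$.
Hence $\mc F$ consists of the integer points of $X$ with $f\ge nN$, and
$f^*=nN$.

Number the constraints of $U$ so that $u\ge0$ is the first. We have
$\partial_u g_{k,j}=(1+u)/2-\tau(\tau-1)$. If $\tau$ is within $\frac14$ of $0$
or $1$, then $\tau(\tau-1)\le\frac5{16}$. The derivative is then positive on
$[0,1]$, and only $J=\{1\}$ satisfies \eqref{eq:plme}. If $\tau$ is within
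$\frac14$ of any other integer, then $\tau(\tau-1)\ge\frac{21}{16}$, and only
$J=\{2\}$ does.

Say that a node \emph{pins} $a\in\{0,\ldots,2N-1\}^n$ if its region contains $a$
and it includes the constraints $(k,a_k)$ for all $k\in[n]$. It must choose
$J=\{1\}$ for these constraints. So every integer point $a'$ of its region has
$a_k'-a_k\in\{0,1\}$ for all $k$. By symmetry, a node pins at most one point.

A branch includes all constraints. An exact list therefore pins each of the
$N^n$ feasible points in $\{N,\ldots,2N-1\}^n$, and has at least $N^n$ members.

Now take a certificate, a point $a\in\{0,\ldots,N-1\}^n$, and a node whose
region contains $a$. For $k\in[n]$, let $a'=a+e_k/4$. For each constraint, the
values of $\tau$ at $a$ and $a'$ are within $\frac14$ of the same integer. So
$a'$ is in the region too. We have $f(a')<f^*$, and $(k,a_k)$ is the only
constraint that $a'$ violates. The node must include that constraint, and hence
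it pins $a$. So the certificate has at least $N^n$ nodes.
\end{proof}

\section{A Partition Theorem for Directions}\label{sc:part}

Sign counting ignores the fact that the sets $D_{i,J}$ overlap. For spherical
flaws, the overlap lets us replace exact signs by approximate directions. This
section bounds the number of approximate direction patterns.

\begin{lemma}\label{lem:points}
Fix $k\ge1$ and $0<\epsilon<1$. For every set $Q\subset\re^k$ of $s\ge1$ points,
$\re^k$ can be partitioned into $O(s)$ sets $S$ such that
\begin{enumerate}
\item[(a)] for each $q\in Q$, the map $x\mapsto\sigma(x-q)$ varies by at most
$\epsilon$ on $S$;
\item[(b)] some $q_S\in Q$ satisfies $\|x-q_S\|\le2\dist(x,Q)$ for all $x\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
We give each point one of $O(s)$ labels. Each point of $Q$ gets its own label.
Let $\theta=\epsilon/6$. For $x\notin Q$, let $q$ be a nearest point of $Q$ and
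let $\rho=\|x-q\|$.

\emph{Case 1: no $q'\in Q$ has $\theta\rho<\|q'-q\|\le\rho/\theta$.}
Let $K$ be the set of points of $Q$ within $\theta\rho$ of $q$. Then
\[
\diam K\le2\theta\rho<(1/\theta-\theta)\rho\le\dist(K,Q\setminus K).
\]
Any two subsets with $\diam K<\dist(K,Q\setminus K)$ are nested or disjoint.
Indeed, points $z\in K\cap K'$, $z'\in K\setminus K'$ and
$z''\in K'\setminus K$ would give $\|z-z'\|<\|z-z''\|<\|z-z'\|$. So there are at
most $2s$ such sets. Fix a point $q_K$ in each.

Label $x$ by $K$ and by a point $\eta$ of a fixed finite $\theta$-net of the
unit sphere with $\|\sigma(x-q)-\eta\|\le\theta$. By \eqref{eq:dir},
$\sigma(x-q')$ is within $3\theta$ of $\eta$ for $q'\in K$. For $q'\notin K$, it
is within $2(1+\theta)/(1/\theta-\theta)\le3\theta$ of $\sigma(q_K-q')$. This
gives (a), and (b) holds with $q_S=q_K$.

\emph{Case 2: some $q'\in Q$ has $\theta\rho<\|q'-q\|\le\rho/\theta$.}
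Fix a farthest-first ordering $q_1,\ldots,q_s$ of $Q$, as in \cite{Gon}. That
is, $q_j$ maximizes the distance to $\{q_1,\ldots,q_{j-1}\}$. Call this distance
$\rho_j$, with $\rho_1=\infty$. The $\rho_j$ are nonincreasing, and every point
of $Q$ is within $\theta\rho/2$ of some $q_j$ with $\rho_j>\theta\rho/2$. For
$q$ and $q'$ these two points are distinct. If $q_j$ is the later one, then
\[
\theta\rho/2<\rho_j\le2\rho/\theta,\qquad
\|x-q_j\|\le 2\rho/\theta\le4\rho_j/\theta^2 .
\]
For each $j\ge2$, fix a partition of the ball of radius $4\rho_j/\theta^2$ about
$q_j$ into $O(1)$ pieces of diameter at most $\theta^2\rho_j/2$. Label $x$ by
$j$ and its piece. Any $x'$ with the same label has $\|x-x'\|\le\theta\rho$. So
(a) follows from \eqref{eq:dir}. For (b), let $q_S$ be a point of $Q$ nearest to
one fixed point with this label. Then $\|x-q_S\|\le(1+2\theta)\rho$.
\end{proof}

Let $\Lambda$ be a finite set of linear maps from $\re^n$ to Euclidean spaces.
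Consider the subspaces that are intersections of one or more of their kernels.
Let $\kappa(\Lambda)$ be the largest number of members of a strictly nested
chain of such subspaces, with $\kappa(\emptyset)=0$.

\begin{theorem}\label{thm:part}
Fix $\Lambda$ and $\epsilon>0$, and let $s\ge1$. For any family of at most $s$
affine maps $h_i$ with linear parts in $\Lambda$, the space $\re^n$ can be
partitioned into $O(s^{\kappa(\Lambda)})$ sets on each of which every
$\sigma\circ h_i$ varies by at most $\epsilon$.
\end{theorem}
\begin{proof}
We use induction on $\kappa=\kappa(\Lambda)$. If $\kappa=0$, there are no maps.
Otherwise let $\pi_i$ be the linear part of $h_i$. For each kernel $L$, put
$I_L=\{i\mid\ker\pi_i=L\}$, and let $Y_L$ be the set of $x$ at which
$\min_i\|h_i(x)\|$ is attained in $I_L$. There are $O(1)$ kernels, so it
suffices to partition one set $Y_L$.

We first handle the maps in $I_L$. Choose $C\ge1$ so that the nonzero singular
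values of all maps in $\Lambda$ lie in $[1/C,C]$. Let $\bar x$ be the projection
of $x$ onto $L^\perp$. For $i\in I_L$, write
$h_i(x)=\pi_i(\bar x-z_i)+o_i$, with $z_i\in L^\perp$ and $o_i$ orthogonal to
the image of $\pi_i$. In $L^\perp\times\re$, put
\[
\hat x=(\bar x,0),\qquad q_i=(z_i,-\|o_i\|),\qquad
T_i(z,\tau)=\pi_iz+\tau\sigma(o_i).
\]
Then $h_i(x)=T_i(\hat x-q_i)$, $\|T_i\|\le C$ and
$\|h_i(x)\|\ge\|\hat x-q_i\|/C$. Apply Lemma~\ref{lem:points} to the points
$q_i$, with a smaller tolerance, and use \eqref{eq:dirT}. This partitions $Y_L$
into $O(s)$ sets $S$ on which $\sigma\circ h_i$ varies by at most $\epsilon$ for
all $i\in I_L$. By (b) and the definition of $Y_L$, each $S$ has an index
$i_0\in I_L$ with
\begin{equation}\label{eq:anchor}
\|h_{i_0}(x)\|\le2C^2\|h_i(x)\|\qquad\text{for all $x\in S$ and all $i$}.
\end{equation}

Fix $S$. For $i\notin I_L$, put $h_i'=(h_{i_0},h_i)$. The linear parts of these
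maps lie in
\[
\Lambda'=\{(\pi,\pi')\mid \pi,\pi'\in\Lambda,\ \ker\pi=L\neq\ker\pi'\}.
\]
A chain for $\Lambda'$ is also a chain for $\Lambda$. Its largest member lies in
$L\cap L'$ for some kernel $L'\ne L$, so the chain can be extended by $L$ or by
$L'$. Hence $\kappa(\Lambda')\le\kappa-1$. By induction, $S$ splits into
$O(s^{\kappa-1})$ sets on which each $\sigma\circ h_i'$ varies by at most any
prescribed constant. Now $h_i$ is a coordinate projection of $h_i'$, and
$\|h_i\|\ge\|h_i'\|/(1+2C^2)$ on $S$ by \eqref{eq:anchor}. So \eqref{eq:dirT}
gives the required bound for $\sigma\circ h_i$.
\end{proof}

\section{Gemstone Cutting with Spherical Flaws}\label{sc:balls}

A \emph{gem} is a full-dimensional polytope $P=\{z\in\re^p\mid Az\ge b\}$,
$p\ge2$, with one row of $A$ per facet. A \emph{placement} is a pair $x=(y,t)$
with $y\in\re^p$ and $t>0$. As in \cite[Section~7.1]{HNZ}, but with $s$ flaws,
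we take
\begin{equation}\label{eq:gem}
U(x)=y+tP,\qquad g_i(u)=\|u-c_i\|^2-r_i^2 .
\end{equation}
The set $X$ is any set of placements, such as those that fit in a given stone.

\subsection{Regions of the Multiplier Expressions}
Let $\nu_j=-a_j$ be the outer normals. For $z\in P$, let $I(z)$ be the active
set and $N(z)=\cone\{\nu_j\mid j\in I(z)\}$ the normal cone. Let $\Pi(w)$ be the
point of $P$ nearest to $w$. Define
\[
R_J=\big\{w\in\re^p\mid w-\Pi(w)\in\cone\{\nu_j\mid j\in J\cap I(\Pi(w))\}\big\}.
\]
This is the union, over $K\subseteq J$, of the polyhedra
$\{z\in P\mid K\subseteq I(z)\}+\cone\{\nu_j\mid j\in K\}$. In particular, it is
closed. Put $w_i(x)=(c_i-y)/t$. The minimizer of $g_i$ on $U(x)$ is
$y+t\,\Pi(w_i)$, and the gradient there is $-2t(w_i-\Pi(w_i))$. So for $x\in X$,
\begin{equation}\label{eq:DR}
x\in D_{i,J}\iff w_i(x)\in R_J .
\end{equation}

Call $\omega\in N(z)$ \emph{regular} if some linearly independent normals
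$\nu_j$, $j\in K\subseteq I(z)$, generate a cone that is a neighborhood of
$\omega$ relative to $N(z)$.

\begin{lemma}\label{lem:regular}
Let $z=\Pi(w)$. If $w-z$ is regular in $N(z)$, then $w\in\inte R_J$ for some
$J\in\mc P$.
\end{lemma}
\begin{proof}
Extend $K$ to $J\in\mc P$. Let $w'$ be close to $w$ and let $z'=\Pi(w')$. By
continuity, $I(z')\subseteq I(z)$. So $w'-z'\in N(z)$, and
$w'-z'=\sum_{j\in K}\lambda_j\nu_j$ with $\lambda\ge0$. Then
\[
0\ge (w'-z')^T(z-z')=\sum_{j\in K}\lambda_j(a_j^Tz'-b_j).
\]
All terms are nonnegative, so $\lambda_j=0$ unless $j\in I(z')$. Thus
$w'\in R_J$.
\end{proof}

\begin{lemma}\label{lem:codim}
The points interior to no $R_J$ lie in finitely many affine subspaces of
dimension at most $p-2$.
\end{lemma}
\begin{proof}
On the relative interior of a face $F$, the normal cone is a fixed pointed cone
$N$ of dimension $k=p-\dim F$. If $k\le1$, all its vectors are regular. Let
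$k\ge2$, and call a $(k-1)$-dimensional subspace spanned by generators of $N$ a
\emph{wall}. By Lemma~\ref{lem:regular}, it suffices to show that every
$\omega\in N$ lying on at most one wall is regular.

Consider the polytope $\Delta=\{\lambda\ge0\mid\sum\lambda_j\nu_j=\omega\}$,
where $j$ runs over the generators of $N$. Each vertex of $\Delta$ is supported
on independent normals. If one support has $k$ elements, we are done. Otherwise
every support has exactly $k-1$ elements, since a smaller independent set lies
on two walls. All these supports span the unique wall $H$ through $\omega$.
Hence every $\lambda\in\Delta$ is supported in $H$.

Relative interior points of $N$ have representations with all coefficients
positive. So $\omega$ lies on a facet of $N$, and this facet spans $H$. Take the
support of a vertex of $\Delta$ and add one generator outside $H$. The resulting
cone contains a half-ball about $\omega$ on the side of $H$ where $N$ lies.
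\end{proof}

\subsection{The Worst Case}

\begin{theorem}\label{thm:balls}
Fix a gem $P\subset\re^p$.

\textup{(i)} For every $X$ and any $s\ge1$ spherical flaws, there is an exact
list of length $O(s^p)$. The constant depends only on $P$.

\textup{(ii)} Suppose $X$ contains all placements that fit in some open ball.
For every $N\ge1$, there are $s=pN$ pairwise disjoint spherical flaws for which
every exact list has length at least $(N+1)^p$.
\end{theorem}
\begin{proof}
(i) Let $\mc H$ be a finite set of hyperplanes such that all the polyhedra
making up the $R_J$ are cut out by half-spaces bounded by members of $\mc H$. An
open chamber of $\mc H$ that meets $R_J$ is then contained in $R_J$. For
$H=\{\alpha^Tw=\gamma\}\in\mc H$, put
\[
\phi_{i,H}(x)=t\,(\alpha^Tw_i(x)-\gamma)=\alpha^Tc_i-\alpha^Ty-\gamma t .
\]
For $H\ne H'$, the linear part of $(\phi_{i,H},\phi_{i,H'})$ has rank two and
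does not depend on $i$. Its kernel has dimension $p-1$. So the set $\Lambda$ of
these linear parts has $\kappa(\Lambda)\le p$. Theorem~\ref{thm:part} with
$\epsilon=1/2$ partitions $\re^{p+1}$ into $O(s^p)$ sets $S$.

Let $\Omega$ be the set of placements at which no $\phi_{i,H}$ vanishes. Fix $S$
and $i$. By Lemma~\ref{lem:sign}, at most one $\phi_{i,H}$ changes sign on $S$.
So $w_i(S\cap\Omega)$ lies in one chamber, or in two chambers separated by a
single hyperplane. One chamber lies in some $R_J$, because these sets cover
$\re^p$. Two such chambers share a face of dimension $p-1$. By
Lemma~\ref{lem:codim}, this face contains an interior point of some $R_J$, and
this $R_J$ contains both chambers.

We thus get one branch $\mathbf J$ per set $S$, with
$w_i(S\cap\Omega)\subseteq R_{J_i}$ for all $i$. The sets
$\{x\mid w_i(x)\in R_{J_i}\ \forall i\}$ are closed in the half-space $t>0$, and
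they cover its dense subset $\Omega$. So they cover all placements. By
\eqref{eq:DR}, the list is exact.

(ii) We may assume that the ball is centered at $0$. Take a vertex $v$ and
neighbors $v_1,\ldots,v_p$ such that the vectors $d_k=v_k-v$ are independent.
The cones $N(v)$ and $N(v_k)$ share a facet in $d_k^\perp$. In its relative
interior, choose a unit vector $\omega_k$ that lies on no hyperplane spanned by
rows of $A$ other than $d_k^\perp$. Every $\omega$ close to $\omega_k$ lies in
$N(v_k)$ if $d_k^T\omega>0$, and in $N(v)$ if $d_k^T\omega<0$. In both cases
$\omega$ is not a combination of fewer than $p$ rows.

For $k\in[p]$, $j\in[N]$ and $a\in\{0,\ldots,N\}^p$, define centers $c_{k,j}$
and points $y_a$ by
\[
c_{k,j}=\omega_k+\epsilon\,(j-\tfrac12)\,d_k/\|d_k\|^2,\qquad
d_k^Ty_a=\epsilon a_k .
\]
Choose $\epsilon>0$ small, and then $t>0$ and the radii much smaller. The flaws
are disjoint and all placements $(y_a,t)$ are feasible. For $v'\in\{v,v_k\}$,
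the vector $c_{k,j}-y_a-tv'$ is close to $\omega_k$, and its product with $d_k$
has the sign of $j-\frac12-a_k$. So a set $J$ that is valid for the flaw $(k,j)$
at $(y_a,t)$ satisfies $J\subseteq I(v_k)$ if $a_k<j$, and $J\subseteq I(v)$ if
$a_k\ge j$. No $J$ satisfies both, since $A_J$ is invertible. Hence no region
contains two of these $(N+1)^p$ placements.
\end{proof}

\section{Three-Dimensional Gems of Size Bounded Below}\label{sc:3d}

The last construction uses very small gems. In gemstone cutting one maximizes
$t$, so any known feasible placement allows small gems to be discarded. This
leads to the following setting, in which the answer depends on the shape of $P$.

\begin{ass}\label{ass:bd}
We have $p=3$. For a fixed $\delta>0$, all $(y,t)\in X$ and all flaws satisfy
\[
\|y\|\le1/\delta,\qquad \delta\le t\le1/\delta,\qquad
\|c_i\|\le1/\delta,\qquad r_i\ge\delta .
\]
\end{ass}

The balls may overlap. For instance, they may express a required clearance
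around point flaws. Let $\beta(s)$ be the worst-case length of a shortest exact
list, over all instances with gem $P$ and at most $s$ flaws that satisfy
Assumption~\ref{ass:bd}. We assume $\delta$ is so small that $\delta\le1/2$ and
$\|z\|+2\le1/\delta$ on $P$.

Let $V_4$ be the set of vertices of $P$ that lie on exactly four facets. For
$v\in V_4$, write their normals in cyclic order as $\nu_1,\ldots,\nu_4$. The
\emph{diagonal planes} of $v$ are
\[
v+\operatorname{span}(\nu_1,\nu_3)\quad\text{and}\quad
v+\operatorname{span}(\nu_2,\nu_4).
\]
Their common line is the \emph{axis} of $v$. Let $\omega_v$ be the unit vector
along the axis that lies in $\inte N(v)$. Lines and planes are taken in
projective space, so parallel axes meet. A pair $(v,v')$ in $V_4$ is
\emph{crossing} if the axis of $v$ is contained in neither diagonal plane of
$v'$.

\begin{theorem}\label{thm:3d}
Under Assumption~\ref{ass:bd}, the following hold, with constants that depend on
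$P$ and $\delta$.
\begin{enumerate}
\item[(i)] If $V_4=\emptyset$, then $\beta(s)=\Theta(1)$.
\item[(ii)] Suppose $V_4\ne\emptyset$ and there is no crossing pair. Then
$\beta(s)=\Theta(s)$ if all axes lie in one plane, and
$\beta(s)=\Theta(s^{3/2})$ otherwise.
\item[(iii)] Suppose there is a crossing pair. Then $\beta(s)=\Omega(s^2)$ and
$\beta(s)=O(s^3)$. If moreover all axes share a point, or no two distinct axes
meet, then $\beta(s)=\Theta(s^2)$.
\item[(iv)] Suppose the axes of a crossing pair meet at a point that lies on
neither diagonal plane of some $v''\in V_4$. Then $\beta(s)=\Theta(s^3)$.
\end{enumerate}
\end{theorem}

\subsection{Reduction to a Covering Problem}

\begin{lemma}\label{lem:four}
Let $p=3$ and $w\notin P$. If $w$ is interior to no $R_J$, then
$w=v+\tau\omega_v$ for some $v\in V_4$ and $\tau>0$.
\end{lemma}
\begin{proof}
Let $v=\Pi(w)$. By Lemma~\ref{lem:regular}, $w-v$ is not regular. So the active
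normals are dependent. Thus $v$ is a vertex, and $N(v)$ is a cone over a convex
polygon with $k\ge4$ corners. Regard the ray through $w-v\neq0$ as a point
$\omega$ of this polygon. No triangle spanned by corners is a relative
neighborhood of $\omega$.

A corner has such a neighborhood, namely the triangle that it forms with its two
neighbors. Any other boundary point has one too, namely a triangle containing
its edge. So $\omega$ is an interior point. The rest is the planar extremal case
of Steinitz's theorem on interior points of convex hulls. Triangulating from any
corner shows that $\omega$ lies on a diagonal from that corner. If $k\ge5$, at
least three diagonals pass through $\omega$. Three alternate endpoints of three
such diagonals span a triangle with $\omega$ in its interior, a contradiction.
So $k=4$, and $\omega$ lies on both diagonals.
\end{proof}

For $v\in V_4$, let $M_v$ be a $2\times3$ matrix whose rows are normal to the
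two diagonal planes. Define the surjective linear map
\[
\pi_v:\re^4\to\re^2,\qquad \pi_v(y,t)=M_v(y+tv).
\]
Regard $(y,t)\neq0$ as the projective point $-y/t$, which is at infinity if
$t=0$. Then the two coordinates of $\pi_v$ vanish exactly on the two diagonal
planes, and $\ker\pi_v$ is the axis.

A \emph{marker} is a pair $(v,q)$ with $v\in V_4$ and $q\in\re^2$. It
\emph{splits} a set $S\subseteq\re^4$ if both coordinates of $\pi_v-q$ change
sign on $S$. Given some markers, a set is \emph{unsplit} if none of them splits
it.

\begin{proposition}\label{prop:red}
\textup{(i)} Suppose that, for any family of at most $s$ markers, $\re^4$ is
covered by $B$ unsplit sets. Then $\beta(s)=O(B)$.

\textup{(ii)} Suppose that, for some family of at most $s$ markers, a bounded
set $Z\subset\re^4$ cannot be covered by fewer than $B$ unsplit sets. Then
$\beta(s)\ge B$.
\end{proposition}
\begin{proof}
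On $v+N(v)$ we have $\Pi=v$. The four triples of normals at $v\in V_4$ generate
the four halves into which the two diagonal planes cut $N(v)$. Each triple
belongs to $\mc P$, and each $J\cap I(v)$ is contained in a triple. Also
$tM_v(w_i(x)-v)=M_vc_i-\pi_v(x)$. So, for $S\subseteq X$ with
$w_i(S)\subseteq v+N(v)$,
\begin{equation}\label{eq:split}
S\subseteq D_{i,J}\text{ for some }J
\iff (v,M_vc_i)\text{ does not split }S .
\end{equation}

(i) For $x\in\mc F$, the point $w_i(x)$ lies in the compact set
\[
W=\{w\mid \|w\|\le2/\delta^2,\ \dist(w,P)\ge\delta^2\}.
\]
By Lemma~\ref{lem:four}, the open sets $\inte R_J$ $(J\in\mc P)$ and
$v+\inte N(v)$ $(v\in V_4)$ cover $W$. This cover has a positive Lebesgue
number, and the maps $w_i$ have a Lipschitz constant that depends only on
$\delta$. So $\mc F$ splits into $O(1)$ parts such that each $w_i$ maps each
part into one member of the cover. On a fixed part, each flaw either has one
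valid $J$ throughout, or gives a marker as in \eqref{eq:split}. Intersect the
part with the $B$ unsplit sets for these markers. Each intersection lies in the
region of one branch.

(ii) Let $x^0=(0,1)$, and let $X$ be any set allowed by
Assumption~\ref{ass:bd} that contains a neighborhood of $x^0$. Let $M_v^+$ be a
right inverse of $M_v$. For each marker $(v,q)$, take a flaw of radius $\delta$
centered at $c=v+\omega_v+\epsilon M_v^+q$. Let $\epsilon>0$ be small and
$x\in x^0+\epsilon Z$. Then $(c-y)/t$ is close to
$v+\omega_v\in v+\inte N(v)$, and the distance from $c$ to $U(x)$ is close to
$1$. So $x$ is feasible and \eqref{eq:split} applies. Since
\[
\pi_v(x^0+\epsilon z)-M_vc=\epsilon\,(\pi_v(z)-q),
\]
an exact list induces a cover of $Z$ by unsplit sets, one per branch.
\end{proof}

\subsection{Two Covering Bounds}

\begin{lemma}\label{lem:stair}
Let $v_1,\ldots,v_k\in V_4$ and $d_1,\ldots,d_k\in\re^4$. Suppose that both
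coordinates of $\pi_{v_j}(d_j)$ are nonzero for each $j$, and that
$\pi_{v_j}(d_l)=0$ for $l>j$. Then $\beta(kN)\ge(N+1)^k$ for all $N\ge1$.
\end{lemma}
\begin{proof}
For a large number $T$, let $Z$ consist of the points
$z_a=\sum_l T^la_ld_l$, $a\in\{0,\ldots,N\}^k$. Take the markers $(v_j,q_{j,i})$
with $q_{j,i}=T^j(i-\frac12)\pi_{v_j}(d_j)$, for $j\in[k]$ and $i\in[N]$. Then
\[
\pi_{v_j}(z_a)-q_{j,i}
=T^j\big((a_j-i+\tfrac12)\,\pi_{v_j}(d_j)+O(N/T)\big).
\]
If $a_j<a_j'$, the marker with $i=a_j'$ therefore splits $\{z_a,z_{a'}\}$. So an
unsplit set contains at most one point of $Z$. Apply
Proposition~\ref{prop:red}(ii).
\end{proof}

\begin{lemma}\label{lem:tri}
Suppose there are exactly three diagonal planes, they contain no common line,
and each two of them are the diagonal planes of some $v\in V_4$. Then
$\beta(s)=\Theta(s^{3/2})$.
\end{lemma}
\begin{proof}
The three planes give independent linear functions $\phi_1,\phi_2,\phi_3$ on
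$\re^4$. After scaling and ordering the rows of the $M_v$, each $\pi_v$ is some
$(\phi_i,\phi_j)$ with $i<j$. A family of markers is then a triple of planar
point sets $Q_{12},Q_{13},Q_{23}$. A set is unsplit if and only if, for all
$i<j$, the bounding rectangle of its image under $(\phi_i,\phi_j)$ has no point
of $Q_{ij}$ in its interior.

\emph{Upper bound.} Let $N=\lceil\sqrt s\rceil$. Cut the $\phi_1$-axis into at
most $N+1$ closed intervals $I_1$, so that at most $N$ points of $Q_{12}$ and
$Q_{13}$ lie over the interior of each. Cut the $\phi_2$-axis in the same way
for $Q_{23}$. For each $I_1$, cut the $\phi_2$-axis further at the points of
$Q_{12}$ over $\inte I_1$. This gives at most $2N+1$ intervals $I_2$. For each
pair $I_1,I_2$, cut the $\phi_3$-axis at the points of $Q_{13}$ over
$\inte I_1$ and of $Q_{23}$ over $\inte I_2$. We get at most $(N+1)(2N+1)^2$
boxes, whose preimages in $\re^4$ are unsplit. Apply
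Proposition~\ref{prop:red}(i).

\emph{Lower bound.} Let $M=2^k$. Take each $Q_{ij}$ to be the van der Corput set
\cite{Mat}. It consists of the points $(l/M,l'/M)$, $0\le l<M$, where $l'$ is
$l$ with its $k$ binary digits reversed. It meets every closed dyadic rectangle
in $[0,1]^2$ of area at least $1/M$. An open interval of length $h$ in $[0,1]$
contains a closed dyadic interval of length at least $h/4$. So $Q_{ij}$ meets
every open axis-parallel rectangle in $[0,1]^2$ of area at least $16/M$.

Let $Z$ be a bounded set that $(\phi_1,\phi_2,\phi_3)$ maps onto $[0,1]^3$. The
image of an unsplit subset of $Z$ has a bounding box with sides $h_1,h_2,h_3$
such that $h_ih_j\le16/M$ for all $i<j$. Its volume is at most $64M^{-3/2}$. By
Proposition~\ref{prop:red}(ii), $\beta(3M)\ge M^{3/2}/64$. This suffices, since
$\beta$ is nondecreasing.
\end{proof}

\subsection{Proof of the Classification}

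\begin{proof}[Proof of Theorem~\ref{thm:3d}]
Let $\Lambda=\{\pi_v\mid v\in V_4\}$. Apply Theorem~\ref{thm:part} with
$\epsilon=1/2$ to the maps $\pi_v-q$ of a family of markers. By
Lemma~\ref{lem:sign} and Proposition~\ref{prop:red}(i),
\begin{equation}\label{eq:kappa}
\beta(s)=O(s^{\kappa(\Lambda)}).
\end{equation}
This proves (i). Intersections of kernels have dimension $2$, $1$ or $0$, so
$\kappa(\Lambda)\le3$. If all axes share a point, dimension $0$ does not occur.
If no two distinct axes meet, dimension $1$ does not occur. This gives all upper
bounds in (iii) and (iv).

For the lower bounds we use Lemma~\ref{lem:stair}. Since $\pi_{v_1}$ is
surjective, a suitable $d_1$ always exists. In particular, $\beta(s)=\Omega(s)$
whenever $V_4\ne\emptyset$. If $(v_1,v_2)$ is crossing, let $d_2$ be a point of
the axis of $v_1$ that lies on neither diagonal plane of $v_2$. This gives
$\Omega(s^2)$. In case (iv), also take $v_3=v''$ and let $d_3$ be the meeting
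point of the two axes. This gives $\Omega(s^3)$.

It remains to prove (ii). If all axes coincide, then $\kappa(\Lambda)=1$ and
\eqref{eq:kappa} applies. Suppose they do not. Since no pair is crossing, any
two distinct axes span a plane, and it is a diagonal plane of every vertex that
has one of these two axes.

If all axes lie in one plane, this plane is therefore a diagonal plane of every
$v\in V_4$. After scaling, all the maps $\pi_v$ share one coordinate. Cutting
along this coordinate at each marker gives at most $s+1$ unsplit slabs. So
$\beta(s)=O(s)$.

Otherwise some three axes do not lie in one plane. In pairs they span three
planes $H_{12},H_{13},H_{23}$ with no common line. The diagonal planes at the
first axis are $H_{12}$ and $H_{13}$, and likewise at the other two. As no pair
is crossing, every axis lies in at least one of any two of the three planes. So
it lies in two of them, and it is one of the three chosen axes. Now
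Lemma~\ref{lem:tri} applies.
\end{proof}

The growth in Theorem~\ref{thm:3d} is caused entirely by the restriction to
multipliers supported on a basis. For $v\in V_4$, write
$-\omega_v=A_{I(v)}^T\mu$ with $\mu>0$. Choose a $4\times3$ right inverse
$\Gamma_v$ of $A_{I(v)}^T$ that sends $-\omega_v$ to $\mu$. Then
\begin{equation}\label{eq:extra}
0\le[A_{I(v)}(u-y)-t\,b_{I(v)}]\perp\Gamma_v\nabla_ug_i(u)\ge0
\end{equation}
also implies the KKT conditions for $u\in U(x)$, and it has the same degree as
\eqref{eq:plme}.

\begin{corollary}\label{cor:extra}
Suppose that branches may choose \eqref{eq:extra}, for any $v\in V_4$, in place
of \eqref{eq:plme}. Under Assumption~\ref{ass:bd}, there is then an exact list
whose length is bounded in terms of $P$ and $\delta$ only.
\end{corollary}
\begin{proof}
The minimizer of $g_i$ satisfies \eqref{eq:extra} whenever $w_i(x)$ lies in the
open set $\{w\in v+\inte N(v)\mid\Gamma_v(v-w)>0\}$. This set contains
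$v+\tau\omega_v$ for all $\tau>0$. By Lemma~\ref{lem:four}, it can replace
$v+\inte N(v)$ in the cover of $W$ in the proof of
Proposition~\ref{prop:red}(i). Each of the $O(1)$ parts then lies in the region
of a single branch.
\end{proof}

\section{Applications}\label{sc:app}

We now compute the order of $\beta(s)$ for specific gems.

\begin{example}
The diamond of \cite[Example~7.1]{HNZ} is given by
\[
8|z_k|-3z_3\le12,\quad 5|z_k|+z_3\le7.5\quad(k=1,2),\qquad z_3\le0.5 .
\]
There $|\mc P|=64$, so $s$ flaws give $64^s$ branches. The set $V_4$ consists of
the tip $(0,0,-4)$ and the four vertices $(\pm1.5,\pm1.5,0)$. The diagonal
planes of the tip are $z_1=0$ and $z_2=0$. At $(1.5,1.5,0)$, the axis has
direction
\[
5\,(8,0,-3)+8\,(0,5,1)=5\,(0,8,-3)+8\,(5,0,1)=(40,40,-7).
\]
This axis lies in neither diagonal plane of the tip, so there is a crossing
pair. It passes through $(0,0,21/80)$, and by symmetry all five axes do.

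The shortest exact list thus has worst-case length $\Theta(s^3)$ in general, by
Theorem~\ref{thm:balls}. Under Assumption~\ref{ass:bd} the length is
$\Theta(s^2)$, by Theorem~\ref{thm:3d}(iii). Under the same assumption, the five
expressions \eqref{eq:extra} reduce it to $O(1)$.
\end{example}

\begin{example}
The cube and the regular icosahedron have $V_4=\emptyset$, so
$\beta(s)=\Theta(1)$. For the icosahedron this holds although the active normals
are dependent at every vertex. A square pyramid has one axis, so
$\beta(s)=\Theta(s)$.
\end{example}

\begin{example}
The rhombic dodecahedron is given by $|z_i|+|z_j|\le1$ for all $i<j$. Here
$V_4=\{\pm e_1,\pm e_2,\pm e_3\}$, and the diagonal planes are the three
coordinate planes. By Lemma~\ref{lem:tri}, $\beta(s)=\Theta(s^{3/2})$.
\end{example}

\begin{example}
Consider the triangular bipyramid
\[
|z_3|+\max\{z_1,\ z_2,\ -z_1-2z_2\}\le1 .
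\]
Here $V_4=\{(1,1,0),(1,-1,0),(-3,1,0)\}$. The axes lie in the plane $z_3=0$,
where they are the lines $z_2=z_1$, $z_1=1$ and $z_2=z_1+4$. No facet normal is
horizontal, so each diagonal plane meets $z_3=0$ only in its own axis. Hence the
first two vertices form a crossing pair. Their axes meet at $(1,1,0)$, which is
not on the third axis. By Theorem~\ref{thm:3d}(iv), $\beta(s)=\Theta(s^3)$.
\end{example}

\section{Conclusions}\label{sc:con}

For fixed dimensions and degrees, the $|\mc P|^s$ branches of the disjunctive
KKT method can be reduced to $O(s^n)$. In the worst case this order cannot be
lowered, even by branch-and-bound. For gemstone cutting with spherical flaws,
the worst-case order for exact lists is $s^p$. In the bounded three-dimensional
setting, it is governed by the vertices with four facets.

Two questions remain open. Theorem~\ref{thm:3d} does not give the exact order
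for gems that have a crossing pair but meet neither the extra conditions in
(iii) nor the condition in (iv). For them we only prove that it lies between
$s^2$ and $s^3$. Also, certificates for gemstone cutting may be shorter than
exact lists, and we have not determined their worst-case size.

\end{document}
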